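\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\T}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\adj}{adj}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{corol}[defn]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}[defn]{Example}

\title{On repeated block ranks and the existence of a best block-term approximation of a real matrix pencil}
\author{Claude}
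\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real $m\times n\times 2$ tensor, or matrix pencil, may have no best approximation in the Frobenius norm by a sum of $k$ matrix-vector tensor products whose matrices have ranks at most $r_1,\dots,r_k$. Goulart and Comon proved that this happens on a set of positive volume when $m=n$ is even, $k=2$ and $r_1=r_2=n-1$. We settle the question for all sizes, all numbers of blocks and all positive ranks: the pencils with no best approximation have positive volume if and only if some integer larger than $r_1+\dots+r_k-\min\{m,n\}$ occurs twice among the $r_i$. We also determine when almost every pencil outside the model has no best approximation, and when every such pencil has none. One special case is Stegeman's conjecture that almost no real $n\times n\times2$ tensor of rank $n+1$ has a best rank-$n$ approximation. For $m\times n\times d$ tensors with any $d\ge2$, we prove the same criterion for two blocks, and its sufficiency for any number of blocks when $r_1+\dots+r_k\le\min\{m,n\}$.
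\end{abstract}

\section{Introduction}

A real $m\times n$ pencil $\mu A+\lambda B$ is determined, up to invertible row and column operations, by its minimal indices and its invariant factors \cite{Gant}. Since the pencil is the same object as the tensor $A\otimes e_1+B\otimes e_2$, these invariants also govern the decompositions of $m\times n\times2$ tensors. We use them to study the block-term decomposition (BTD) of De Lathauwer \cite{DL} into matrix-vector products. For a pencil it reads
\begin{equation}\label{btd}
 \mu A+\lambda B=\sum_{i=1}^k \ell_i(\mu,\lambda)\,M_i,\qquad \rank M_i\le r_i,
\end{equation}
where the $\ell_i$ are real linear forms, the $M_i$ are real matrices and the $r_i$ are given positive integers. We put $N\triangleq r_1+\dots+r_k$.

The pencils \eqref{btd} need not form a closed set, so a best approximation of this form may not exist. Over $\mathbb{C}$, Qi, Micha{\l}ek and Lim \cite{QML} showed that such failures have zero volume. Over $\R$, most known results concern blocks of rank one. De Silva and Lim \cite{dSL} proved that a $2\times2\times2$ tensor of rank $3$ never has a best rank-$2$ approximation, and the boundary of the real rank-two set was studied further in \cite{SS,SF}. Stegeman \cite{St1,St2} analysed rank-$k$ approximation of generic $m\times n\times2$ tensors. His central conjecture is that almost no $n\times n\times 2$ tensor of rank $n+1$ has a best rank-$n$ approximation. In \cite{St2} it is derived from an unproved hypothesis on second-order optimality conditions (Conjecture 3.2 there). On the positive side, Evert and De Lathauwer \cite{ED} gave explicit neighbourhoods of low-rank tensors in which best approximations exist.

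For blocks of higher rank, the closest work is that of Goulart and Comon \cite{GC}. Their main theorem treats $m=n$ even and $(r_1,r_2)=(n-1,n-1)$. It states that no regular pencil without real eigenvalues has a best approximation, and these pencils form an open set.

In this paper we treat all $m,n,k$ and $r_1,\dots,r_k$. With respect to the Frobenius norm, we show the following.
\begin{enumerate}
\item The real pencils with no best approximation of the form \eqref{btd} have positive volume if and only if
\begin{equation}\label{crit}
 r_i=r_j>N-\min\{m,n\}\quad\text{for some } i\ne j .
\end{equation}
\item Under \eqref{crit}, almost every pencil which is not of the form \eqref{btd} lacks a best approximation if and only if
\begin{equation}\label{total}
 m=n,\qquad \max_i r_i=N-n+1,\qquad p\equiv n \pmod 2,
\end{equation}
where $p$ is the number of blocks of largest rank. One can replace ``almost every'' by ``every'' exactly when, in addition, $p=2$.
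\item For $m\times n\times d$ tensors with any $d\ge 2$, condition \eqref{crit} is still necessary and sufficient if $k=2$, and still sufficient if $N\le\min\{m,n\}$.
\end{enumerate}
For two blocks, \eqref{crit} says that $r_1=r_2<\min\{m,n\}$. The phenomenon found in \cite{GC} thus requires neither square matrices, nor even size, nor ranks close to full, but it does require equal ranks. If the $r_i$ are pairwise distinct, then almost every real pencil has a best approximation, as over $\mathbb{C}$. The second result contains the theorem of \cite{GC} (the case $k=p=2$) and Stegeman's conjecture (the case $k=p=n$, $r_i=1$). We know of no earlier unconditional proof of the latter for $n\ge3$.

The reason for \eqref{crit} is that each block of rank larger than $N-\min\{m,n\}$ forces a real eigenvalue, whose multiplicity is determined by that rank. Two such eigenvalues can merge and leave the real line only if their multiplicities agree. To turn this into a proof, one must control all the other degenerations of \eqref{btd}, including those in which the minimal indices change. We do so with a scaling argument (Proposition~\ref{prop:line}), which avoids listing them.

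Some of our tools are borrowed. The set $\cT$ defined below is a pencil analogue of a sheet of square matrices, and such sheets are known to be smooth; see \cite{Bo}. Slices transversal to an orbit are used as in \cite{Ar,EEK}. The interpolation of singular blocks in Lemma~\ref{lem:interp} is classical in the study of tensor rank \cite{Ja}. That a real cusp can be the nearest point for an open set of targets is pointed out in \cite{QML}.

\section{Block-term decompositions of pencils}

\subsection{Definitions and known results}

Let $\cP$ be the space of real $m\times n$ pencils, with $\|\mu A+\lambda B\|^2\triangleq\|A\|^2+\|B\|^2$. By transposition we may assume $m\le n$. We denote by $\cS$ the set of pencils \eqref{btd}, and by $\cS^\circ$ the subset for which the $\ell_i$ can be taken nonzero and pairwise non-proportional. For $k=2$, $\cS^\circ$ is the set $\mathcal{B}_{r_1,r_2}$ of \cite{GC}. The two sets have the same closure, denoted by $\cK$.

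A pair $\gamma=(P,Q)$ of invertible matrices acts by $\gamma\cdot Y\triangleq PYQ^{-1}$, and we write $Y\simeq\gamma\cdot Y$. The sets $\cS^\circ$, $\cS$ and $\cK$ are semialgebraic and invariant under this action. Identity matrices are denoted by $E$. The set
\[
 \End(Y)\triangleq\{(P,Q)\in\R^{m\times m}\times\R^{n\times n}\mid PY=YQ\}
\]
is an algebra under the componentwise product, with unit $1=(E,E)$, and $\End(\gamma\cdot Y)=\gamma\End(Y)\gamma^{-1}$.

The invariant factors of $Y$ are binary forms $h_1,h_2,\dots$, defined up to scalars and ordered so that $h_{j+1}$ divides $h_j$. We put $D_t\triangleq\prod_{j\ge t}h_j$. The singular block $L_\epsilon$ is the $\epsilon\times(\epsilon+1)$ pencil with $\lambda$ on the diagonal and $\mu$ on the superdiagonal. For $v\ge1$, let $G_{u,v}$ be the $u\times(u+v)$ direct sum of $v$ such blocks whose indices differ by at most one. We use four standard facts.
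\begin{enumerate}[(F1)]
\item Two pencils are equivalent if and only if they have the same minimal indices and invariant factors. If $Y$ has normal rank $\varrho$, then $D_t$ is the greatest common divisor of its minors of order $\varrho-t+1$, and $\rank Y(z)=\varrho-\#\{j\mid h_j(z)=0\}$ at every point $z$ of the projective line \cite{Gant}.
\item We have $\dim\End(Y)=\kappa+\sum_j(2j-1)\deg h_j=\kappa+\deg D_1+2\sum_{t\ge2}\deg D_t$, where $\kappa$ depends only on $m$, $n$ and the minimal indices \cite{DE}.
\item The pencils equivalent to $G_{u,v}$ form an open dense set of $u\times(u+v)$ pencils \cite{DE}.\footnote{The results of \cite{DE} are stated over $\mathbb{C}$. They pass to $\R$ because $\End(Y)$ is defined by real linear equations, a dense complex orbit is Zariski open, and real pencils which are equivalent over $\mathbb{C}$ are equivalent over $\R$.} In particular, $L_\epsilon$ and $L_\epsilon^\T$ have open orbits, and hence only scalar endomorphisms.
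\item Among matrices of a fixed rank, the kernel depends smoothly on the matrix.
\end{enumerate}

A rotation of $(\mu,\lambda)$ preserves the norm, the minimal indices and the sets $\cS^\circ,\cS,\cK$. When working near a given pencil, we may therefore assume that it has no infinite eigenvalue. We then set $\mu=1$ and regard its invariant factors as monic polynomials. For a monic $h$, we let $C(h)$ be $\lambda E$ minus the companion matrix of $h$ with ones on the superdiagonal.

\subsection{Kronecker canonical forms of decomposable pencils}

Define
\[
 \bar m\triangleq\min\{m,N\},\quad \bar n\triangleq\min\{n,N\},\quad e\triangleq N-\bar m,\quad \omega\triangleq\bar n-\bar m,
\]
\[
 c_i\triangleq\max\{r_i-e,0\},\qquad u\triangleq\bar m-\sum_i c_i .
\]
Then $0\le\omega\le e$. The numbers $r_i-c_i=\min\{r_i,e\}$ add up to $u+e$, so $u\ge0$, and $u=0$ if $e=0$. For $1\le j\le q\triangleq\max\{1,c_1,\dots,c_k\}$, let $p_j$ be the number of indices $i$ with $c_i=j$. Condition \eqref{crit} says precisely that $p_j\ge2$ for some $j$.

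In \eqref{btd} we can always take the $\ell_i$ nonzero. At a real point $z$, the blocks with $\ell_i(z)=0$ disappear. Since $r_i=c_i+e$ whenever $c_i>0$, every $Y=\sum_i\ell_iM_i\in\cS$ satisfies
\begin{equation}\label{drop}
 \bar m-\rank Y(z)\ \ge \sum_{i\,:\,\ell_i(z)=0}c_i .
\end{equation}

\begin{defn}
Let $O$ be the zero pencil of size $(m-\bar m)\times(n-\bar n)$. If $\omega=0$, put $Z\triangleq O$ and $\delta_1\triangleq p_1+u$. If $\omega>0$, put $Z\triangleq O\oplus G_{u,\omega}$ and $\delta_1\triangleq p_1$. For $j\ge2$, put $\delta_j\triangleq p_j$. We denote by $\cT$ the set of pencils with singular part $Z$ and invariant factors
\[
 h_j=g_jg_{j+1}\cdots g_q\quad(j\le q),\qquad h_j=1\quad (j>q),
\]
for some real forms $g_j$ of degrees $\delta_j$. We write $g(Y)=(g_1,\dots,g_q)$. A pencil of $\cT$ is \emph{separated} if the $g_j$ are pairwise coprime. It is \emph{split} if it is separated and each $g_j$ has at least $p_j$ distinct real roots.
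\end{defn}

The pencils of $\cT$ have normal rank $\bar m$, and $\dim\End$ is constant on $\cT$ by (F2). In the absence of infinite eigenvalues, each of them is equivalent to
\begin{equation}\label{nf}
 Y_g\triangleq Z\oplus C(h_1)\oplus\dots\oplus C(h_q).
\end{equation}

\begin{exmp}
For $3\times3$ pencils and ranks $(2,1)$, we have $Y_g=C(g_1g_2)\oplus C(g_2)$ with $g_1,g_2$ linear. The two eigenvalues may cross, but they stay real. For $4\times4$ pencils and ranks $(2,2)$, we have $Y_g=C(g_2)\oplus C(g_2)$ with $g_2$ quadratic, and the eigenvalues can become a conjugate pair.
\end{exmp}

\begin{lem}\label{lem:interp}
Let $1\le v\le e$, and let $\ell_1,\dots,\ell_k$ be nonzero and pairwise non-proportional. Then $G_{u,v}=\sum_i\ell_iM_i$ with $\rank M_i\le r_i-c_i$.
\end{lem}

\begin{proof}
The stated property survives multiplication by constant matrices on either side. By (F3), some pencil equivalent to $G_{u,e}$ has its first $u+v$ columns equivalent to $G_{u,v}$. So we may take $v=e$.

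For $\ell=\alpha\lambda+\beta\mu$, the product of $L_\epsilon$ with $(\alpha^\epsilon,\alpha^{\epsilon-1}\beta,\dots,\beta^\epsilon)^\T$ is $\ell$ times a constant vector. For any $\epsilon+1$ pairwise non-proportional forms, these Vandermonde vectors are a basis. Hence $L_\epsilon$ is a sum of $\epsilon+1$ terms of rank at most one, one for each form.

Now list the forms $\ell_i$, repeating each of them $r_i-c_i\le e$ times consecutively. Sort the $u+e$ entries into $e$ classes according to their position modulo $e$. No class contains a form twice, and the sizes of the classes differ by at most one. These sizes are therefore the numbers $\epsilon+1$ for the blocks $L_\epsilon$ of $G_{u,e}$. Decompose each block using the forms of its class.
\end{proof}

\begin{prop}\label{prop:split}
\begin{enumerate}[(i)]
\item Every split pencil belongs to $\cS^\circ$.
\item Every separated pencil in $\cS$ is split.
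\item The split pencils are dense in $\cK$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By coprimality, a split pencil is equivalent to the direct sum of $Z$ and of $j$ copies of $C(g_j)$ for each $j$. Choose pairwise non-proportional real forms $\ell_i$ such that $\ell_i$ divides $g_{c_i}$ whenever $c_i>0$. If $\delta_j=p_j$, then $C(g_j)\simeq\bigoplus_{c_i=j}\ell_i$. Thus, if $\omega>0$ or $u=0$, the pencil is equivalent to $Z\oplus\bigoplus_i\ell_iE_{c_i}$. It lies in $\cS^\circ$, because $Z$ is either zero or decomposed by Lemma~\ref{lem:interp}.

Suppose that $\omega=0$ and $u>0$, so that $e\ge1$. Write $g_1=\phi\prod_{c_i=1}\ell_i$ with $\deg\phi=u$. Let $f$ be the last canonical basis vector of $\R^u$, let $\mathbf 1\in\R^{p_1}$ be the vector of ones, and put
\[
 W\triangleq\begin{pmatrix}C(\phi)&f\mathbf 1^\T\\0&\Lambda\end{pmatrix},\qquad \Lambda\triangleq\bigoplus_{c_i=1}\ell_i .
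\]
The pencil $(C(\phi)\ \ f)$ has rank $u$ at every point, including infinity, so it is equivalent to $L_u=G_{u,1}$. At a point where $\Lambda$ is invertible, $W$ has the corank of $C(\phi)$, which is at most one. At any other point exactly one row of $\Lambda$ vanishes, and the remaining rows of $W$ are independent. Since $\det W=g_1$, (F1) gives $W\simeq C(g_1)$. The first $u$ rows of $W$ equal $(C(\phi)\ \ f)$ times a constant matrix, so Lemma~\ref{lem:interp} decomposes them with ranks $r_i-c_i$. The rest of the pencil is $\bigoplus_i\ell_iE_{c_i}$, which uses the remaining ranks $c_i$.

(ii) For a separated pencil, the left side of \eqref{drop} equals $j$ at the roots of $g_j$, and vanishes away from the eigenvalues. Let $\rho_j$ be the number of distinct real roots of $g_j$, so that $\rho_j\le p_j$ for $j\ge2$. By \eqref{drop}, each $\ell_i$ with $c_i\ge2$ vanishes at a root of $g_2\cdots g_q$. Summing \eqref{drop} over the real roots of this product gives
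\[
 \sum_{j\ge2}j\rho_j\ \ge\ \sum_{j\ge2}jp_j+\#\{i\mid c_i=1,\ \ell_i\text{ divides }g_2\cdots g_q\}.
\]
Hence $\rho_j=p_j$ for $j\ge2$, and each $\ell_i$ with $c_i=1$ vanishes at a root of $g_1$. By \eqref{drop} again, no two of the latter share a root. Thus $\rho_1\ge p_1$.

(iii) The pencils $U(\bigoplus_i\ell_iE_{r_i})V^\T$ of normal rank $\bar m$, in which the $\ell_i$ have distinct roots $z_i$, are dense in $\cS$. Such a pencil is equivalent to $O\oplus Y$ with $Y$ of size $\bar m\times\bar n$. By \eqref{drop}, the left kernel of $Y(z_i)$ has dimension at least $c_i$. These kernels are independent, because some $\bar m$ columns of $Y$ form a regular pencil. A row which vanishes at $z_i$ is $\ell_i$ times a constant row. As $Y$ has full row normal rank, row and column operations give
\[
 Y\simeq\begin{pmatrix}F&X\\0&D\end{pmatrix},\qquad D=\bigoplus_i\ell_iE_{c_i},
\]
with $F$ of size $u\times(u+\omega)$. Perturb $F$ slightly, so that $F\simeq G_{u,\omega}$ if $\omega>0$, and so that $F$ is regular with simple eigenvalues different from the $z_i$ if $\omega=0$. Each $F(z_i)$ is then surjective. For a column $x$ of $X$ lying above an entry $\ell_i$, choose a constant vector $y$ with $F(z_i)y=x(z_i)$. A column operation replaces $x$ by $x-Fy$, which is a multiple of $\ell_i$ and is removed by row operations. The perturbed pencil is thus equivalent to $O\oplus F\oplus D$, which is split.
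\end{proof}

\subsection{Local structure of the closure}

\begin{lem}\label{lem:limit}
Let $Y_\nu\in\cT$ converge to a pencil $Y$ with singular part $Z$ and with $\dim\End(Y)=\dim\End(Y_\nu)$. Then $Y\in\cT$, and $g(Y_\nu)\to g(Y)$ up to scalars.
\end{lem}

\begin{proof}
Normalize the forms, and let $g^*$ be the limit of a subsequence of $g(Y_\nu)$. Let $D_t^*$ be the corresponding limit of $D_t(Y_\nu)$. Divisibility passes to the limit, so $D_t^*$ divides every minor of $Y$ of order $\bar m-t+1$. Since $Y$ has normal rank $\bar m$, it follows that $D_t^*$ divides $D_t(Y)$. By (F2), all their degrees agree. Hence $Y\in\cT$ and $g(Y)=g^*$, whichever subsequence was chosen.
\end{proof}

\begin{prop}\label{prop:local}
A pencil of $\cT$ lies in $\cK$ if and only if each $g_j$ has at least $p_j$ real roots, counted with multiplicity. Moreover, every $Y_0\in\cT$ without infinite eigenvalues lies on a smooth embedded submanifold $\cM\subset\cT$ of $\cP$ such that:
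\begin{enumerate}[(i)]
\item $g$ is a smooth submersion from $\cM$ to the tuples of monic polynomials of degrees $\delta_1,\dots,\delta_q$;
\item every point of $\cK$ close enough to $Y_0$ belongs to $\cM$.
\end{enumerate}
\end{prop}

\begin{proof}
The condition on the roots is necessary by Proposition~\ref{prop:split}(iii) and Lemma~\ref{lem:limit}. It is sufficient because the roots in \eqref{nf} can be made distinct by a small perturbation which keeps the real ones real.

For the rest, we may assume that $Y_0=Y_{g^0}$. Consider $\Psi(\gamma,g)\triangleq\gamma\cdot Y_g$. If $(P,Q,\dot g)$ lies in the kernel of its differential at $(1,g)$, then the derivative of $Y_g$ along $\dot g$ equals $Y_gQ-PY_g$. Restricting to the diagonal block $C(h_j)$ and differentiating its determinant, we find that $\dot h_j$ is a constant multiple of $h_j$. As $h_j$ is monic of fixed degree, $\dot h_j=0$ for all $j$, and so $\dot g=0$. The kernel is therefore $\End(Y_g)\times\{0\}$. By equivariance, $\Psi$ has constant rank. Hence it maps a neighbourhood $\Omega$ of $(1,g^0)$ submersively onto an embedded submanifold $\cM$. Since $g(\Psi(\gamma,g'))=g'$, we obtain (i).

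Let $\Omega'\subset\Omega$ be a compact neighbourhood of $(1,g^0)$, and let split pencils $Y_\nu$ tend to $Y_0$. By Lemma~\ref{lem:limit}, $g^\nu\triangleq g(Y_\nu)\to g^0$. The linear systems $PY_{g^\nu}=Y_\nu Q$ converge to the system defining $\End(Y_0)$. Their solution spaces have the dimension of $\End(Y_0)$, because $Y_\nu\simeq Y_{g^\nu}$. By (F4), they have solutions tending to $1$, so $Y_\nu\in\Psi(\Omega')$ for large $\nu$. Thus the compact set $\Psi(\Omega')$ contains all split pencils near $Y_0$, and (ii) follows by density.
\end{proof}

It remains to understand the points of $\cK$ outside $\cT$.

\begin{lem}\label{lem:const}
If $\dim\End$ is constant on a neighbourhood of $Y$ in $\cK$, then $Y\in\cT$.
\end{lem}

\begin{proof}
Take $Y$ in Kronecker canonical form, and let $\Pi_1,\Pi_2,\ldots\in\End(Y)$ be the projectors onto its blocks. Let split pencils $Y_\nu$ tend to $Y$. By (F4), $\sum_j j\,\Pi_j$ is a limit of elements $H_\nu\in\End(Y_\nu)$. The spectral projector $\Pi_{j,\nu}$ of $H_\nu$ for its eigenvalues near $j$ is a real polynomial in $H_\nu$, so it belongs to $\End(Y_\nu)$, and it tends to $\Pi_j$. Then $\gamma_\nu\triangleq\sum_j\Pi_{j,\nu}\Pi_j$ tends to $1$ and satisfies $\gamma_\nu\Pi_j=\Pi_{j,\nu}\gamma_\nu$. Hence $\gamma_\nu^{-1}\cdot Y_\nu$ is block diagonal, with blocks tending to those of $Y$. Under small perturbations, a regular block stays regular and a singular block keeps its type, by (F3). So $Y$ has singular part $Z$, and Lemma~\ref{lem:limit} applies.
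\end{proof}

In what follows, a \emph{curve through $Y$} is a $C^1$ map defined on an open interval around $0$ and equal to $Y$ at $0$. Its \emph{velocity} is its derivative at $0$.

\begin{prop}\label{prop:line}
For every $Y\in\cK\setminus\cT$ there is a line $Y+\R\Delta\subset\cK$ such that $\Delta$ is not the velocity of any curve through $Y$ along which $\dim\End$ is constant.
\end{prop}

\begin{proof}
Suppose that there is no such line, and let $Y_\nu\to Y$ in $\cK$. We show that $\dim\End(Y_\nu)=\dim\End(Y)$ for large $\nu$, which contradicts Lemma~\ref{lem:const}. Let $\mathcal L$ be the subalgebra of $\End(Y)$ formed by the limits of sequences $H_\nu\in\End(Y_\nu)$.
\begin{enumerate}
\item We first prove that $\mathcal L$ contains every idempotent $\Pi=(P,Q)$ of $\End(Y)$. For $t\ne0$, the pair $\sigma_t\triangleq1-\Pi+t\Pi$ is invertible and fixes $Y$. We have $\cP=\cP_-\oplus\cP_0\oplus\cP_+$, where $\sigma_t$ acts by $t^{-1}$, $1$ and $t$, respectively. On the same subspaces, the map $X\mapsto PX-XQ$ acts by $-1$, $0$ and $1$. The tangent space $\mathcal U\triangleq\{P'Y-YQ'\}$ to the orbit of $Y$ is invariant under all $\sigma_t$. It is therefore the sum of its intersections with the three subspaces, and it has a complement $\mathcal N$ with the same property. The map $(\gamma,X)\mapsto\gamma\cdot(Y+X)$, with $X\in\mathcal N$, is a submersion at $(1,0)$. So, for large $\nu$,
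\begin{equation}\label{slice}
 Y_\nu=\gamma_\nu\cdot(Y+X_\nu^-+X_\nu^0+X_\nu^+),
\end{equation}
where $\gamma_\nu\to1$ and the three components lie in $\mathcal N$ and tend to zero.

Assume that $X_\nu^+\neq0$ infinitely often. Along a subsequence, $X_\nu^+/\|X_\nu^+\|$ tends to a nonzero $\Delta\in\mathcal N\cap\cP_+$. For any real $s\ne0$, apply $\sigma_t$ with $t=s/\|X^+_\nu\|$ to the pencil in parentheses in \eqref{slice}. The results lie in $\cK$ and tend to $Y+s\Delta$. Hence $Y+\R\Delta\subset\cK$. By our supposition, $\Delta$ is the velocity of a curve $Y_s$ with constant $\dim\End$. By (F4), $\Pi$ extends to a $C^1$ family $(P_s,Q_s)\in\End(Y_s)$. Differentiating $P_sY_s=Y_sQ_s$ gives $\Delta=P\Delta-\Delta Q\in\mathcal U$, which is impossible.

Thus $X_\nu^+=0$ for large $\nu$. Replacing $t$ by $t^{-1}$ shows the same for $X_\nu^-$. Then $\gamma_\nu\Pi\gamma_\nu^{-1}\in\End(Y_\nu)$, and so $\Pi\in\mathcal L$.

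\item Let $\Pi_j$ be the projectors onto the Kronecker blocks of $Y$. If $i\neq j$ and $H\in\Pi_i\End(Y)\Pi_j$, then $\Pi_j$ and $\Pi_j+H$ are idempotent, so $H\in\mathcal L$. For a singular block, $\Pi_j\End(Y)\Pi_j=\R\Pi_j\subset\mathcal L$. For a regular block $A+\lambda B$, we may assume that $B$ is invertible. As $B^{-1}A$ is nonderogatory, the endomorphisms of this block are the polynomials in $(AB^{-1},B^{-1}A)$. By step 1 applied to $\Pi_j$, the pencil $\gamma_\nu^{-1}\cdot Y_\nu$ has a direct summand $A_\nu+\lambda B_\nu$ tending to this block. Its endomorphisms $(A_\nu B_\nu^{-1},B_\nu^{-1}A_\nu)$, extended by zero and conjugated by $\gamma_\nu$, show that again $\Pi_j\End(Y)\Pi_j\subset\mathcal L$.
\end{enumerate}
Hence $\mathcal L=\End(Y)$, which gives $\dim\End(Y_\nu)\ge\dim\End(Y)$ for large $\nu$. The reverse inequality holds by semicontinuity.
\end{proof}

\section{Ill-posedness has positive volume exactly when a large rank is repeated}

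Let $\cA$ be any set with $\cS^\circ\subseteq\cA\subseteq\cS$. For $T\in\cP$, we consider the problem
\[
 \inf_{Y\in\cA}\|T-Y\| .
\]
Since $\cA$ is dense in $\cK$, the infimum is attained if and only if $\cA$ contains a point of $\cK$ nearest to $T$. We use freely the basic properties of semialgebraic sets and of their dimension \cite{BCR}.

\subsection{The nearest points of a generic pencil}

Call a semialgebraic set $\cZ\subset\cK$ \emph{negligible} if the pairs $(T,Y)$, where $Y\in\cZ$ is a point of $\cK$ nearest to $T$, form a set of dimension less than $2mn$. The pencils $T$ occurring in such pairs then lie in a proper algebraic subset of $\cP$. Finite unions of negligible sets are negligible.

\begin{lem}\label{lem:null}
Let $\cZ\subset\cK$ be semialgebraic. Suppose that through every $Y\in\cZ$ there is a curve in $\cK$ whose velocity is not that of any curve in $\cZ$ through $Y$. Then $\cZ$ is negligible.
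\end{lem}

\begin{proof}
Partition $\cZ$ into finitely many semialgebraic manifolds $\Sigma$. If $Y\in\Sigma$ is nearest to $T$, then $T-Y$ is orthogonal to the tangent space of $\Sigma$ at $Y$, and to one further vector outside that space. For fixed $Y$, the pencil $T$ is thus confined to an affine space of dimension $2mn-\dim\Sigma-1$.
\end{proof}

\begin{prop}\label{prop:generic}
The points of $\cK$ which are not separated pencils of $\cT$ form a negligible set.
\end{prop}

\begin{proof}
Partition $\cK\setminus\cT$ according to the value of $\dim\End$. Each part is negligible by Proposition~\ref{prop:line} and Lemma~\ref{lem:null}.

Next fix $i\ne j$ and $s$. Let $\cZ$ be the set of pencils in $\cK\cap\cT$ for which $g_i$ and $g_j$ have a common complex root and $g_ig_j$ has exactly $s$ distinct complex roots. Take $Y\in\cZ$, a common root $z$, and the manifold $\cM$ of Proposition~\ref{prop:local} through $Y$. On $\cM$ near $Y$, let $\theta$ be the mean of the roots of $g_i$ near $z$ minus the mean of the roots of $g_j$ near $z$. This function is smooth, as each mean is given by a contour integral. It vanishes on $\cZ$ near $Y$, because there no root of $g_ig_j$ can break into distinct roots.

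Since $g$ is a submersion, there is a curve in $\cM$ through $Y$ along which $g_i(\lambda)$ becomes $g_i(\lambda-t)$ while the other factors stay fixed. This curve lies in $\cK$ by Proposition~\ref{prop:local}, and $\theta=t$ along it. Lemma~\ref{lem:null} shows that $\cZ$ is negligible.
\end{proof}

\subsection{Ill-posedness near a multiple eigenvalue}

The next lemma covers both a smooth boundary and a cuspidal edge. In its statement the scalar variable $b$ may be absent.

\begin{lem}\label{lem:wedge}
Let $\mathcal X$ be a closed subset of a Euclidean space, and let $\chi(x,a,b)$ be a smooth embedding of a neighbourhood of the origin, with $a,b$ scalar and $Y_0\triangleq\chi(0)$. Suppose that $\chi(x,0,0)\in\mathcal X$ for small $x$, and that every point of $\mathcal X$ near $Y_0$ equals $\chi(x,a,b)$ with $a\le0$ and $|b|\le|a|^{3/2}$. Then, arbitrarily close to $Y_0$, there is a nonempty open set of targets all of whose nearest points in $\mathcal X$ have the form $\chi(x,0,0)$.
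\end{lem}

\begin{proof}
Let $R_0\ne0$ be the component of $\partial_a\chi(0)$ orthogonal to the range of $\partial_x\chi(0)$. We claim that the conclusion holds for all targets $Y_0+\varepsilon R$ with $\varepsilon>0$ and $\|R-R_0\|$ small enough. Otherwise, there is a sequence of targets $T=Y_0+\varepsilon R$ with $\varepsilon\to0$ and $R\to R_0$, having nearest points $Y=\chi(x,a,b)$ with $a<0$. Note that $Y\to Y_0$. By Taylor's formula and the bound on $b$,
\[
 \langle R_0,Y-Y_0\rangle=a\|R_0\|^2+o(\|Y-Y_0\|).
\]
The inequality $\|T-Y\|\le\|T-Y_0\|$ reads $\|Y-Y_0\|^2\le2\varepsilon\langle R,Y-Y_0\rangle$. As $a<0$, it follows that $\|Y-Y_0\|=o(\varepsilon)$. Hence $x=o(\varepsilon)$, and $Y'\triangleq\chi(x,0,0)\in\mathcal X$ satisfies
\[
 T-Y'=\varepsilon\,(R_0+o(1)),\qquad Y-Y'=a\,(\partial_a\chi(0)+o(1)).
\]
So $\langle T-Y',Y-Y'\rangle=\varepsilon a(\|R_0\|^2+o(1))$ is eventually negative. Then $\|T-Y\|>\|T-Y'\|$, a contradiction.
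\end{proof}

\begin{prop}\label{prop:open}
If \eqref{crit} holds, there is a nonempty open set of pencils none of whose nearest points in $\cK$ belongs to $\cS$.
\end{prop}

\begin{proof}
Choose $j$ with $p_j\ge2$, and let $Y_0\triangleq Y_g$ with pairwise coprime factors chosen as follows. For $l\ne j$, the roots of $g_l$ are real and simple. The factor $g_j$ has $p_j-2$ simple real roots and one more real root, which is double if $\delta_j-p_j$ is even and triple otherwise. Its remaining roots, which are even in number, are simple and non-real.

Let $\cM$ be given by Proposition~\ref{prop:local}. Its points near $Y_0$ are separated. At these points, the monic factor of $g_j$ whose roots are near the multiple root can be written as
\begin{equation}\label{cluster}
 (\lambda-z)^2+a\qquad\text{or}\qquad(\lambda-z)^3+a(\lambda-z)+b .
\end{equation}
Multiplication of coprime monic polynomials is a local diffeomorphism, and $g$ is a submersion. So $a$, together with $b$ in the cubic case, can be completed to coordinates $(x,a,b)$ on $\cM$ centred at $Y_0$. Let $\chi$ be the corresponding parametrization.

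By Proposition~\ref{prop:local}, $\chi(x,a,b)\in\cK$ if and only if all roots of \eqref{cluster} are real. This means $a\le0$ in the quadratic case and $4a^3+27b^2\le0$ in the cubic case. Hence Lemma~\ref{lem:wedge} applies to $\cK$. At $\chi(x,0,0)$, the factor $g_j$ has only $p_j-1$ distinct real roots, so this pencil is not in $\cS$ by Proposition~\ref{prop:split}(ii).
\end{proof}

\begin{exmp}
The cusp is needed for $3\times3$ pencils and ranks $(2,2)$. A regular pencil with one double and one simple eigenvalue is singular at two distinct real points, and so it lies in $\cS^\circ$. The open set of Proposition~\ref{prop:open} consists of targets whose nearest points have a single Jordan block of size three.
\end{exmp}

\subsection{Classification of all sizes and block ranks}

We can now state and prove the main theorem.

\begin{theo}\label{theo:main}
Let $m,n,r_1,\dots,r_k$ be positive integers and let $\cS^\circ\subseteq\cA\subseteq\cS$. Let $\cF$ be the set of real $m\times n$ pencils having no best approximation in $\cA$.
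\begin{enumerate}[(a)]
\item If \eqref{crit} fails, then $\cF$ is contained in a proper algebraic subset of $\cP$.
\item If \eqref{crit} holds, then $\cF$ has nonempty interior.
\item If \eqref{crit} and \eqref{total} hold, then the pencils outside $\cA$ which have a best approximation lie in a proper algebraic subset of $\cP$. There are no such pencils if and only if $p=2$.
\item If \eqref{crit} holds and \eqref{total} fails, then some nonempty open set disjoint from $\cK$ consists of pencils having a best approximation.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Here $p_j\le1$ for all $j$. By Proposition~\ref{prop:local}, every separated pencil in $\cK$ is then split, and so it lies in $\cS^\circ$. By Proposition~\ref{prop:generic}, $\cK\setminus\cS^\circ$ is negligible.

(b) This is Proposition~\ref{prop:open}.

(c) The first two conditions in \eqref{total} give $q=1$, $\delta_1=n$ and $p_1=p\ge2$, with $Z$ empty. So $\cT$ is the open set of regular pencils having corank at most one at every point, and $g_1$ is the determinant up to a scalar. A pencil in $\cK\setminus\cA$ has no best approximation, so we consider $T\notin\cK$ with a best approximation $Y\in\cA$. Outside a negligible set, $Y$ lies in $\cT$, and then it has at least $p$ distinct real eigenvalues. It is not an interior point of $\cK$, so one of its real eigenvalues is multiple. By parity, $Y$ has at least $p+2$ real eigenvalues, counted with multiplicity.

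Let $\cZ_s$ be the set of pencils in $\cT$ having these last two properties and exactly $s$ distinct complex eigenvalues. At a point of $\cZ_s$, let $z$ be a real eigenvalue of multiplicity $v\ge2$, and write $g_1=(\lambda-z)^2\phi$. Since $\phi$ has at least $p$ real roots, the family $((\lambda-z)^2+t)\phi$ lifts to a curve in $\cK$, by Proposition~\ref{prop:local}. Its derivative $\phi$ vanishes at $z$ to order exactly $v-2$. Along a curve in $\cZ_s$, on the other hand, the root $z$ keeps its multiplicity and moves differentiably, so the derivative of $g_1$ vanishes at $z$ to order at least $v-1$. By Lemma~\ref{lem:null}, each $\cZ_s$ is negligible. This proves the first assertion. For the second, we distinguish two cases.
\begin{enumerate}[(i)]
\item Let $p=2$, so that $n$ is even. We argue as in \cite{GC}, by adding terms of small rank. A pencil which is singular at a real point is equivalent to a block triangular one with a diagonal block of size one. It is thus a limit of pencils with simple eigenvalues of which one, and hence two, are real. So it lies in $\cK$. By \eqref{drop}, any $Y\in\cS$ is singular at the roots of two non-proportional real forms $\ell,\ell'$, or has corank at least two at a real point. In the first case, $\cK$ contains $Y+\ell M$ and $Y+\ell'M$ for all $M$. In the second, it contains $Y+\ell M$ for all $\ell$ and all $M$ of rank one. Either way, the directions of these lines span $\cP$, so $Y$ is nearest to no pencil but itself.

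\item Let $p\ge3$. Take a regular pencil $F$ of size $n-1$ with simple eigenvalues, exactly $p-3$ of them real. For pencils of that size all the $c_i$ vanish, so $F$ is split, and $F\oplus0\in\cS^\circ$. Consider a pencil of $\cK$ near $F\oplus 0$,
\[
 X=\begin{pmatrix}F'&x\\y&t\end{pmatrix},\qquad \det X=t\det F'-y\,\adj(F')\,x .
\]
Its determinant belongs to the closed cone of forms which are zero or have at least $p$ real roots. The forms $\ell\det F'$ with $\|\ell\|=1$ have only $p-2$ real roots, and by compactness they keep a positive distance from this cone. Hence $\|t\|\le c\|x\|\|y\|$ for some constant $c$. Fix $\ell$ of norm one and put $T\triangleq F\oplus\varepsilon\ell\notin\cK$. For small $\varepsilon>0$, the nearest points of $T$ are among these $X$, and
\[
 \|T-X\|^2\ge\|x\|^2+\|y\|^2+\varepsilon^2-2\varepsilon c\|x\|\|y\|\ge\varepsilon^2 .
\]
So $F\oplus0$ is a best approximation of $T$.
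\end{enumerate}

(d) It suffices to find a boundary point $Y_0$ of $\cK$ near which all points of $\cK$ are split. Indeed, every $T$ close enough to $Y_0$ then has a best approximation.

Put $\varrho\triangleq N-\max_ir_i$, so that $\varrho<m$ by \eqref{crit}. Every pencil in $\cK$ has rank at most $\varrho$ at some real point. Thus $\cK$ has codimension at least $(m-\varrho)(n-\varrho)-1$, and it has empty interior unless $m=n=\varrho+1$. When the interior is empty, take for $Y_0$ a split pencil whose factors $g_j$ have simple roots, and apply Proposition~\ref{prop:local}. If $m=n=\varrho+1$, then $n-p$ is odd because \eqref{total} fails. Take $Y_0=C(g_1)$, where $g_1$ has $p-1$ simple real roots, one double real root and $n-p-1$ simple non-real roots. A nearby pencil lies in $\cK$ exactly when its two eigenvalues near the double root are real, and then it is split.
\end{proof}

Taking $k=2$, and then $k=n$ with all $r_i=1$, we obtain two consequences.

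\begin{corol}
Let $r\ge s\ge1$. The real $m\times n$ pencils with no best approximation in $\mathcal B_{r,s}$ have positive volume if and only if $r=s<\min\{m,n\}$.
\end{corol}

\begin{corol}[Stegeman's conjecture]
Let $n\ge2$. Outside a proper algebraic subset, no real $n\times n\times2$ tensor of rank larger than $n$ has a best approximation of rank at most $n$. Exceptional tensors exist if and only if $n\ge3$.
\end{corol}

\subsection{Tensors with more than two slices}

For $d\ge2$, let $\cS^{(d)}$ be the set of real tensors $\sum_{i=1}^kM_i\otimes w_i$, where $M_i\in\R^{m\times n}$ has rank at most $r_i$ and $w_i\in\R^d$. Let $\cK^{(d)}$ be its closure, and let $\cF^{(d)}$ be the set of tensors with no best approximation in $\cS^{(d)}$.

\begin{theo}\label{theo:d}
Let $d\ge 2$.
\begin{enumerate}[(a)]
\item If \eqref{crit} holds, and either $k=2$ or $N\le\min\{m,n\}$, then $\cF^{(d)}$ has nonempty interior.
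\item If $k=2$ and \eqref{crit} fails, then $\cF^{(d)}$ is contained in a proper algebraic subset.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Take $Y_0$, $\cM$ and $\chi$ from the proof of Proposition~\ref{prop:open}. To each $X=A+\lambda B\in\cM$ near $Y_0$ we attach matrices $H_1(X),\dots,H_k(X)$. If $k=2$, these are $A$ and $B$. They are independent at $Y_0$, which has a Jordan block of size at least two. Otherwise $N\le\min\{m,n\}$, and we put $H_t(X)\triangleq B(B^\dagger A)^{t-1}$. The pseudoinverse $B^\dagger$ is smooth on $\cM$, where $B$ has constant rank $N$. These matrices are also independent at $Y_0$, since the minimal polynomial $h_1$ of its regular part has degree $k$.

Suppose that $X=\sum_i(\alpha_i+\beta_i\lambda)M_i$ with $\rank M_i\le r_i$. We claim that the $H_t(X)$ lie in the span of the $M_i$, and so form a basis of it. For $k=2$ this is clear. In the other case, factoring the $M_i$ gives $X=U(\bigoplus_i(\alpha_i+\beta_i\lambda)E_{r_i})V^\T$. Since $\rank B=N$, the matrices $U,V$ have full column rank and all $\beta_i$ are nonzero. Hence $H_t(X)=\sum_i\beta_i(\alpha_i/\beta_i)^{t-1}M_i$, as claimed.

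Consider now the tensors whose first two slices form a pencil $X$ near $Y_0$. By the claim, such a tensor lies in $\cS^{(d)}$ if and only if $X\in\cS$ and its other slices have the form $\sum_ty_{jt}H_t(X)$, for $j=3,\dots,d$. Passing to limits, the same description holds for $\cK^{(d)}$, with $X\in\cK$. Adjoin the coefficients $y_{jt}$ to the variable $x$ of $\chi$. Lemma~\ref{lem:wedge} then applies to $\cK^{(d)}$, and the points with $a=b=0$ are not in $\cS^{(d)}$.

(b) Let $Y\in\cK^{(d)}\setminus\cS^{(d)}$ be nearest to $T$. The slices of $Y$ span a space of dimension $\varrho\le2$. So $Y\in\R^{m\times n}\otimes W$ for some plane $W\subset\R^d$ containing the first $2-\varrho$ canonical basis vectors. Such planes form a family of dimension $\varrho(d-2)$.

Identify $\R^{m\times n}\otimes W$ isometrically with $\cP$, and let $T'$ be the orthogonal projection of $T$ onto it. This projection maps $\cS^{(d)}$ onto $\cS$. Hence $Y\in\cK\setminus\cS$, and $Y$ is a point of $\cK$ nearest to $T'$. By the proof of Theorem~\ref{theo:main}(a), such pairs $(T',Y)$ form a set of dimension at most $2mn-1$.

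For a slice $M$ of $Y$ and $w\perp W$, the line $Y+\R\,M\otimes w$ is obtained from $Y$ by linear maps of $\R^d$, so it lies in $\cK^{(d)}$. Thus $T-T'$ is orthogonal to all these $M\otimes w$, and it ranges in a space of dimension $(d-2)(mn-\varrho)$. For each $\varrho$, the tensors $T$ therefore form a set of dimension at most
\[
 \varrho(d-2)+(2mn-1)+(d-2)(mn-\varrho)=dmn-1 .\qedhere
\]
\end{proof}

\section{Conclusion}

For real pencils, whether block-term approximation is ill-posed on a set of positive volume can be read from the block ranks: it happens exactly when a rank larger than $N-\min\{m,n\}$ is repeated. The theorem of Goulart and Comon and the conjecture of Stegeman are two members of the family \eqref{total}, in which almost every pencil outside the model has no best approximation.

For tensors with more slices, our classification is complete only for two blocks. When $d\ge3$, $k\ge3$ and $N\le\min\{m,n\}$, we have shown that a repeated rank causes failure on an open set, but not that distinct ranks prevent it. Our proof of that implication depends on the Kronecker canonical form, and we leave the question open.

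\end{document}
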